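\documentclass[11pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm,cite}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{{\Large\bf Optimal control of an observable in a fermion field:\\ Scalar duality and a characterization of optimal controls}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
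\begin{minipage}{14cm}{\bf Abstract }
We study the optimal control of one self-adjoint observable driven by fermion Brownian motion. The coefficients are Lipschitz noncommutative expressions in the observable and in bounded operator-valued controls, the noise enters through the controls, and the control domain is unitarily invariant but need not be convex. We prove that the optimal cost is the supremum over the subsolutions of a Bellman inequality whose unknown is a scalar function of time and one real variable. This gives a maximum principle, in limiting form, which is necessary and sufficient, and in which a divided difference takes the place of the operator-valued second-order adjoint process. If the associated classical problem is nondegenerate and has a smooth value function, we decide exactly when the quantum optimal cost is smaller than the classical one. At a given initial time, this happens for every initial state or for none.
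\end{minipage}
\end{center}

\section{Introduction}\label{Intro}
\indent\indent
A quantum system coupled to a field can be steered by changing the coupling itself. The control then multiplies the noise, and it need not commute with the observable that is being steered. Natural control domains, such as the set of unitary couplings, are not convex. This paper characterizes the optimal controls of such problems for a single observable, and determines when noncommutativity lowers the cost.

Stochastic integration in fermion fields was developed by Barnett, Streater and Wilde \cite{BSW1,BSW2}, and its $L^p$-theory by Pisier and Xu \cite{PX}. Bellman equations for quantum systems with classical feedback controls were derived by Gough, Belavkin and Smolyanov \cite{GBS} and by James \cite{James}.

We first fix the quantum probability space. For $f\in L^2(\R^+;\R)$, let $\Psi(f)$ be the sum of the creation and annihilation operators on the anti-symmetric Fock space over $L^2(\R^+)$, so that
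\[
\Psi(f)^*=\Psi(f),\qquad \Psi(f)\Psi(g)+\Psi(g)\Psi(f)=2\langle f,g\rangle I .
\]
For a closed subspace $K$ of $L^2(\R^+;\R)$, let $\sC(K)$ be the von Neumann algebra generated by $\Psi(K)$. Put $\sC=\sC(L^2(\R^+;\R))$ and $\sC_t=\sC(L^2([0,t];\R))$. The vacuum state $m$ is a faithful normal trace on $\sC$, and $L^p(\sC)$ is the associated $L^p$-space. The fermion Brownian motion is $W(t)=\Psi(\chi_{[0,t]})$, and the grading $\Upsilon$ is the automorphism sending $\Psi(f)$ to $-\Psi(f)$.

Wang and Wang \cite{WW1,WW2} studied the control system
\begin{equation}\label{WW}
dx=\widehat D(t,x,u)\,dt+\widehat F(t,x,u)\,dW+dW\,\widehat G(t,x,u).
\end{equation}
Following Peng \cite{Peng}, they used spike variations to derive a Pontryagin-type condition containing a second-order adjoint process with values in the bounded operators on $L^2(\sC)$. In \cite{WW2} the backward equation for this process is interpreted by the relaxed transposition method of L\"u and Zhang \cite{LZ}. The linear quadratic case is treated in \cite{WWZ}. This approach leaves three difficulties. The condition is only necessary. Its second-order term is accessible only through a duality identity. Finally, the coefficients must be Fr\'echet differentiable from $L^p(\sC)$ to itself, which for a function $x\mapsto f(x)$ of the observable forces $f$ to be affine. We remove these difficulties for the following class of systems.

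Fix $0\le t_0<T$ and put $e=\Psi(\chi_{[T,T+1]})$. This self-adjoint unitary has the same commutation relations with $\sC_t$, $t\le T$, as $dW(t)$. We represent a coupling $u\,dW$, $u\in\sC_t$, by the operator $\xi=ue$. The coupling is self-adjoint exactly when $\xi$ is, that is, when $u^*=\Upsilon(u)$.

\medskip\noindent\textbf{(A1)} $\mathfrak U$ is a unital $C^*$-algebra generated by two finite tuples $\alpha,\xi$ of self-adjoint elements. It has at least one character, and an automorphism taking $(\alpha,\xi)$ to $(\alpha,-\xi)$.

\medskip
This automorphism defines even and odd elements of $\mathfrak U$. For a von Neumann algebra $\mathscr M$, let $U(\mathscr M)$ be the set of images $c$ of $(\alpha,\xi)$ under unital $*$-homomorphisms $\mathfrak U\to\mathscr M$, and let $g(c)$ be the corresponding image of $g\in\mathfrak U$. The control domain at time $t$ is
\[
U_t=\{(\alpha,ue)\in U(\sC):\ \text{the entries of $\alpha$ and $u$ lie in }\sC_t\}.
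\]
For example, one may require that $\alpha$ has its spectrum in a given compact set and that $u$ is unitary, or a partial isometry, or a contraction. One may also impose commutation relations between the controls. A control is \emph{admissible} if it is $L^2$-measurable and $c(t)\in U_t$ for all $t$.

A \emph{word} is an expression $g_0(c)f_1(t,X)g_1(c)\cdots f_r(t,X)g_r(c)$, where each $g_i\in\mathfrak U$ is even or odd and each $f_i:[0,T]\times\R\to\mathbb C$ is continuous. Its parity is that of the number of odd $g_i$.

\medskip\noindent\textbf{(A2)} Each of $D,F,L$ is a finite sum of terms $w+w^*$, where the words $w$ are even for $D$ and $L$, and odd for $F$. In $D$ and $F$ the functions $f_i(t,\cdot)$ are Lipschitz uniformly in $t$, and they are bounded in words with $r\ge2$. In $L$ they have polynomial growth. The function $h:\R\to\R$ is continuous with polynomial growth, and $x_0=x_0^*\in\bigcap_{p<\infty}L^p(\sC_{t_0})$.

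\medskip
We assume (A1) and (A2) throughout. Since $F$ is odd, $F(t,x,c)e$ is adapted. The control system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx(t)&=D(t,x(t),c(t))\,dt+F(t,x(t),c(t))\,e\,dW(t),\quad\text{in }(t_0,T],\\
x(t_0)&=x_0,
\end{aligned}\right.
\end{equation}
and the cost and the optimal cost are
\[
\cJ(c)=\int_{t_0}^Tm\big(L(t,x(t),c(t))\big)dt+m\big(h(x(T))\big),\qquad V(x_0)=\inf_{c\ \rm admissible}\cJ(c).
\]
Equation \eqref{unit} below is an example written in the form \eqref{WW}.

For self-adjoint $X$ and $G$, let $\pi_{X,G}$ be the measure on $\R^2$ with $\pi_{X,G}(A\times B)=m(G\chi_A(X)G\chi_B(X))$. It is the joint spectral measure, in the vector $G\in L^2(\sC)$, of left and right multiplication by $X$. For $f\in C^2(\R)$ put
\[
f^\sharp(a,b)=\frac{f'(a)-f'(b)}{a-b},\qquad f^\sharp(a,a)=f''(a),\qquad Q_f(X,G)=\int f^\sharp\,d\pi_{X,G}.
\]
Let $\cT$ be the space of real $\varphi\in C^{1,2}([t_0,T]\times\R)$ such that $\varphi,\varphi_t,\varphi',\varphi''$ have polynomial growth. For $\varphi\in\cT$ define
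\begin{align*}
H^\varphi(t,X,c)&=-m\big(\varphi'(t,X)D(t,X,c)\big)-\tfrac12Q_{\varphi(t,\cdot)}\big(X,F(t,X,c)\big)-m\big(L(t,X,c)\big),\\
\cE\varphi(t,X,c)&=m\big(\varphi_t(t,X)\big)-H^\varphi(t,X,c),\qquad \cA\varphi=\cE\varphi-m(L).
\end{align*}
Thus $H^\varphi=\langle p,D\rangle+\frac12\langle PF,F\rangle-m(L)$, where $p=-\varphi'(t,X)$ and $P$ is the function $-\varphi^\sharp$ of left and right multiplication by $X$. Let $Z=[t_0,T]\times\sC_{sa}\times U(\sC)$, where $\sC_{sa}$ is the self-adjoint part of $\sC$.

\begin{defn}
A function $\varphi\in\cT$ is a \emph{subsolution} if $\varphi(T,\cdot)\le h$ and $\cE\varphi\ge0$ on $Z$.
\end{defn}

This definition involves neither the filtration nor the grading of $\sC$. Our main result is that these scalar functions determine the quantum problem.

\begin{thm}\label{main}
{\rm(1)} It holds that
\begin{equation}\label{dual}
V(x_0)=\sup\big\{m(\varphi(t_0,x_0)):\ \varphi\text{ is a subsolution}\big\}.
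\end{equation}
In particular, $V(x_0)$ depends only on the law of $x_0$, and is convex in that law.

{\rm(2)} A probability measure $\nu$ on $\R$ with finite moments of all orders is a limit of laws of terminal states $x(T)$, in the $1$-Wasserstein distance, if and only if $m(\varphi(t_0,x_0))\le\int\varphi(T,\cdot)\,d\nu$ for every $\varphi\in\cT$ with $\cA\varphi\ge0$ on $Z$.
\end{thm}

\begin{thm}[Maximum principle]\label{MP}
Let $\bar c$ be admissible, with state $\bar x$. For a subsolution $\varphi$, put $\overline H^\varphi(t)=\sup_{c\in U(\sC)}H^\varphi(t,\bar x(t),c)$ and
\begin{gather*}
\Delta_1=\int_{t_0}^T\big\{\overline H^\varphi(t)-H^\varphi(t,\bar x(t),\bar c(t))\big\}dt,\qquad
\Delta_2=\int_{t_0}^T\big\{m(\varphi_t(t,\bar x(t)))-\overline H^\varphi(t)\big\}dt,\\
\Delta_3=m\big(h(\bar x(T))-\varphi(T,\bar x(T))\big).
\end{gather*}
These numbers are nonnegative, and $\cJ(\bar c)-V(x_0)=\inf_\varphi(\Delta_1+\Delta_2+\Delta_3)$. Hence $\bar c$ is optimal if and only if all three tend to zero along some sequence of subsolutions.
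\end{thm}

The three numbers are the defects in the maximum condition, in the Bellman equation along $\bar x$, and in the terminal condition. No convexity is assumed, and no derivative of the data is used.

Restricting $X$ and $c$ to scalars $a\in\R$ and $\gamma\in U(\mathbb C)$ gives a classical control problem for $da=D\,dt+F\,dB$, where $B$ is a real Brownian motion. Its Bellman equation is
\begin{equation}\label{HJB}
\min_{\gamma\in U(\mathbb C)}\cE v(t,a,\gamma)=0\quad\text{in }[t_0,T)\times\R,\qquad v(T,\cdot)=h.
\end{equation}
We call a solution $v$ \emph{smooth} if it is continuous with polynomial growth on $[t_0,T]\times\R$ and is of class $\cT$ on $[t_0,T']\times\R$ for every $T'<T$.

\begin{thm}\label{dich}
Suppose that $F(t,a,\gamma)\neq0$ for all scalar arguments and that \eqref{HJB} has a smooth solution $v$. If $\cE v\ge0$ at every point of $Z$ with $t<T$, then $V(x_0)=m(v(t_0,x_0))$ for every $x_0$. Otherwise $V(x_0)<m(v(t_0,x_0))$ for every $x_0$.
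\end{thm}

For unitary couplings these conditions become explicit. Consider
\begin{equation}\label{unit}
dx=\{\beta(t,x)+\alpha\}\,dt+\tfrac12\sigma(t,x)u\,dW+\tfrac12dW\,u^*\sigma(t,x)^*,\qquad L=\ell(t,x)+k(\alpha).
\end{equation}
Here $\alpha$ is self-adjoint with spectrum in a nonempty compact set $\Gamma\subset\R$, and $u=\Upsilon(u^*)$ is unitary. The functions $\beta,\ell,k$ are real, $\sigma$ may be complex, and all are continuous and subject to (A2).

\begin{thm}\label{two}
For the system \eqref{unit}, put $N\varphi=\varphi_t+\beta\varphi'+\ell+\min_{\gamma\in\Gamma}\{\gamma\varphi'+k(\gamma)\}$.

{\rm(1)} For $\varphi\in\cT$ and fixed $t$, one has $\cE\varphi(t,X,c)\ge0$ for all $X,c$ if and only if
\begin{equation}\label{2pt}
N\varphi(t,a)+N\varphi(t,b)+\frac14\big|\sigma(t,a)+\overline{\sigma(t,b)}\big|^2\,\varphi^\sharp(t;a,b)\ge0,\qquad a,b\in\R.
\end{equation}

{\rm(2)} Let $\sigma=1$, and let $v$ be a smooth solution of \eqref{HJB}. For any given $x_0$, the equality $V(x_0)=m(v(t_0,x_0))$ holds if and only if $v''(t,\cdot)$ is concave for every $t\in[t_0,T)$. In particular, if each $v''(t,\cdot)$ is bounded below, then $V(x_0)<m(v(t_0,x_0))$ unless each $v(t,\cdot)$ is a polynomial of degree at most two.
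\end{thm}

For classical systems, duality with smooth subsolutions and optimality conditions in limiting form are due to Vinter and Lewis \cite{VL,Vinter} and to Fleming and Vermes \cite{FV}. Our minimax step follows their scheme, and our smoothing is related to Krylov's shaking of coefficients \cite{Krylov}. The new step is Theorem \ref{real}, which turns an approximate occupation measure, tested only against scalar functions, into an adapted control in the given fermion field. In contrast with the classical case, $V$ need not be affine in the initial law (Example \ref{quartic}).

In free probability, Gangbo, Jekel, Nam and Palmer \cite{GJNP} developed viscosity solutions for several variables and uncontrolled diffusion. Schl\"uchtermann and Wibmer \cite{SW} gave a maximum principle modelled on the classical sufficient condition for concave Hamiltonians. Hopper and Tse \cite{HT} studied relaxation for the Liouville--von Neumann equation with free noise, and Bertucci, Lions and Souganidis \cite{BLS} the control of the Dyson equation. We know of no earlier necessary and sufficient condition for nonconvex fermion problems with controlled diffusion.

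Our class does not contain that of \cite{WW1,WW2}, since we treat one observable and require the noise to enter through the control. Example \ref{quartic} shows that \eqref{dual} fails without the second restriction. We do not assert that the supremum in \eqref{dual} is attained, or that $P$ solves the adjoint equation of \cite{WW2}.

Section \ref{Pre} collects the auxiliary results. Theorems \ref{main} and \ref{MP} are proved in Section \ref{Dual}. Section \ref{Comp} contains the proofs of Theorems \ref{dich} and \ref{two}, an application to moments of It\^o--Clifford integrals, and two examples.

\medskip
\textbf{\emph{Notations.}}
\begin{itemize}
\item The law of a self-adjoint $X$ is the measure $A\mapsto m(\chi_A(X))$. We write $\lambda(\Phi)=\int\Phi\,d\lambda$.
\item $\cW(\mu,\nu)=\sup\{\mu(g)-\nu(g):\mathrm{Lip}(g)\le1\}$ is the $1$-Wasserstein distance. It equals the $L^1(0,1)$-distance between the quantile functions. Inside $\cW$, an operator stands for its law.
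\item An embedding is a unital, normal, trace-preserving $*$-homomorphism.
\item $\cC$ is a generic constant and $\omega$ a generic modulus of continuity. Subscripts show dependence on parameters other than the data.
\end{itemize}

\section{Preliminaries}\label{Pre}
\indent\indent
We use the following standard facts \cite{Segal,BSW1,Tak}. If $\dim K=\infty$, then $\sC(K)$ is the hyperfinite $\mathrm{II}_1$ factor. In particular, the tensor product of $\sC$ with $L^\infty$ of a standard probability space embeds in $\sC$. An isometry $K\to K'$ induces an embedding $\sC(K)\to\sC(K')$. If $f\perp K$, then
\begin{equation}\label{car}
\Psi(f)y=\Upsilon(y)\Psi(f),\qquad m(y\Psi(f))=0,\qquad y\in\sC(K).
\end{equation}
For adapted $g$ and $2\le p<\infty$, by \cite{BSW1,PX},
\begin{equation}\label{BG}
\Big\|\int g\,dW\Big\|_p^2\le\cC_p\int\|g(t)\|_p^2\,dt .
\end{equation}

\begin{lem}\label{coef}
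There is an even integer $q\ge4$ such that, with $\psi(a)=1+a^q$, we have $h/\psi\to0$ at infinity, and the following hold for self-adjoint $X,Y$, uniformly in $s,t$ and $c\in U(\sC)$.

{\rm(1)} For $\Phi=D,F$ and $p\ge2$,
\[
\|\Phi(t,X,c)\|_p\le\cC(1+\|X\|_p),\qquad\|\Phi(t,X,c)-\Phi(t,Y,c)\|_2\le\cC\|X-Y\|_2 .
\]

{\rm(2)} For $\Phi=D,F,L$,
\[
\|\Phi(t,X,c)\|_2^2\le\cC\,m(\psi(X)),\qquad\|\Phi(t,X,c)-\Phi(s,X,c)\|_2^2\le\omega(|t-s|)\,m(\psi(X)).
\]

{\rm(3)} The map $X\mapsto L(t,X,c)$ is uniformly continuous for the $L^2$-norm on bounded subsets of $L^q(\sC)$.
\end{lem}
\begin{proof}
The formula $A\times B\mapsto m(\chi_A(X)\chi_B(Y))$ defines a probability measure, and $\|f(X)-f(Y)\|_2^2$ is the integral of $|f(a)-f(b)|^2$ against it. Hence
\begin{equation}\label{lip}
\|f(X)-f(Y)\|_2\le\mathrm{Lip}(f)\|X-Y\|_2,\qquad\cW(X,Y)\le\|X-Y\|_2 .
\end{equation}
Since $\|g(c)\|\le\|g\|$, this gives (1).

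Suppose that every word has at most $r$ functions $f_i$, and that these functions and $h$ are $O(1+|a|^d)$ with an integer $d\ge1$. Take $q=2r(d+1)$. Each $f_i/(1+|a|^{d+1})$ is continuous and vanishes at infinity. So (2) follows from H\"older's inequality, with each factor estimated in $L^{2r}$. For the same reason, each $f_i$ is within $\varepsilon(1+|a|^{d+1})$ of a bounded Lipschitz function. On a bounded subset of $L^q$, this replacement changes $L$ by $O(\varepsilon)$ in $L^2$. Thus (3) follows from \eqref{lip}.
\end{proof}

The measure $\pi_{X,G}$ is positive and symmetric, and its marginals are $A\mapsto m(\chi_A(X)G^2)$. The number $f^\sharp(a,b)$ is the mean of $f''$ between $a$ and $b$. Therefore
\begin{equation}\label{Qb}
|Q_f(X,G)|\le2m\big((1+|X|^n)G^2\big)\qquad\text{if }|f''(a)|\le1+|a|^n .
\end{equation}

\begin{lem}\label{taylor}
{\rm(1)} For $X,G\in\sC_{sa}$ and $f\in C^2(\R)$,
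\[
m(f(X+G))=m(f(X))+m(f'(X)G)+\int_0^1(1-s)\,Q_f(X+sG,G)\,ds .
\]

{\rm(2)} Let $R>0$. On the set $\|X\|_2+\|G\|_4\le R$, the functions $Q_f$ with $\|f''\|_\infty+\|f'''\|_\infty\le R$ are uniformly equicontinuous for the $L^2\times L^2$ distance.
\end{lem}
\begin{proof}
(1) For $f(a)=a^n$ and $Y=X+sG$, the first derivative of $m(f(Y))$ in $s$ is $m(f'(Y)G)$. The second is $n\sum_{i+j=n-2}m(GY^iGY^j)=Q_f(Y,G)$. The general case follows by polynomial approximation in $C^2$ of a compact interval.

(2) The mass of $\pi_{X,G}$ outside $[-A,A]^2$ is at most $2\|\chi_{\{|a|>A\}}(X)\|_2\|G\|_4^2\le2R^3/A$. The functions $f^\sharp$ are uniformly bounded and uniformly Lipschitz. So there are finitely many polynomials such that each $f^\sharp$ is within $\varepsilon$ of one of them on $[-A,A]^2$. Compose these polynomials, in each variable, with the nearest point map onto $[-A,A]$. We obtain finitely many kernels $\sum_ig_i(a)k_i(b)$, bounded by $R+\varepsilon$, with $g_i,k_i$ bounded and Lipschitz. The integral of such a kernel is $\sum_im(Gg_i(X)Gk_i(X))$. It is Lipschitz in $(X,G)$ on our set, by \eqref{lip} and H\"older's inequality. As $A$ and $\varepsilon$ are arbitrary, (2) follows.
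\end{proof}

Every $\varphi\in\cT$ is a limit of functions in $C_c^\infty([t_0,T]\times\R)$ for the norm
\begin{equation}\label{wn}
\sup_{t,a}\frac{|\varphi|+|\varphi_t|+|\varphi'|+|\varphi''|}{1+|a|^n},
\end{equation}
if $n$ is large. By \eqref{Qb} and Lemmas \ref{coef} and \ref{taylor}, we obtain the following property.

\medskip\noindent\textbf{(C)} For fixed $\varphi\in\cT$ and $c$, the functions $\cA\varphi$ and $\cE\varphi$ are continuous in $(t,X)\in[t_0,T]\times L^2(\sC)$ on every set of self-adjoint $X$ which is bounded in each $L^p$, $p<\infty$.

\medskip
By truncating $X$, an inequality $\cE\varphi\ge0$ or $\cA\varphi\ge0$ on $Z$ therefore extends to all self-adjoint $X\in\bigcap_pL^p(\sC)$.

Next we give the It\^o formula that we need. See \cite{JKN} for general noncommutative It\^o formulas.

\begin{lem}\label{ito}
For every admissible $c$, equation \eqref{sys} has a unique adapted self-adjoint solution $x\in C([t_0,T];L^2(\sC))$. Uniformly in $c$,
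\begin{equation}\label{mom}
\|x(t)\|_p\le\cC_p(1+\|x_0\|_p),\qquad\|x(t)-x(s)\|_2\le\cC(1+\|x_0\|_2)|t-s|^{1/2}.
\end{equation}
For $\varphi\in\cT$ and $t\in[t_0,T]$,
\begin{equation}\label{Ito}
m(\varphi(t,x(t)))=m(\varphi(t_0,x_0))+\int_{t_0}^t\cA\varphi(s,x(s),c(s))\,ds .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{car}, $e\sC_te=\sC_t$. For adapted arguments we thus have $D\in L^2(\sC_t)$ and $F\in L^2(\sC_t)e$. Also by \eqref{car}, $Ge(W(s)-W(t))$ is self-adjoint for self-adjoint $G\in L^2(\sC_t)e$ and $t<s\le T$. So the Picard iteration preserves self-adjointness. It converges in $L^2$ by Lemma \ref{coef}(1) and \eqref{BG}, as in \cite{BSW2}. The same estimates bound the iterates in $L^p$ and give \eqref{mom}.

To prove \eqref{Ito}, first let $\varphi\in C_c^\infty$ and $y(t)=y_0+\int_{t_0}^tB\,ds+\int_{t_0}^tGe\,dW$. Here $y_0\in\sC_{t_0}$ is self-adjoint, and $B(s)\in\sC_s$ and $G(s)\in\sC_se$ are self-adjoint right-continuous step processes. For small $\tau>0$, consider the isomorphism which fixes $\sC_t$ and sends $\tau^{-1/2}(W(t+\tau)-W(t))$ to $e$. It sends $y(t+\tau)$ to $y(t)+\tau B(t)+\sqrt\tau\,G(t)$. Since $m(\varphi'(s,y(t))G(t))=0$ for all $s$, Lemma \ref{taylor} shows that $m(\varphi(t,y(t)))$ has the piecewise continuous right derivative
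\[
m\big(\varphi_t(t,y)+\varphi'(t,y)B\big)+\tfrac12Q_{\varphi(t,\cdot)}(y,G).
\]
Integrate this in $t$. Then approximate $x_0$ in $L^4(\sC)$, and the coefficients of \eqref{sys} in $L^4([t_0,T];L^4(\sC))$, by such data. Lemma \ref{taylor}(2) and the bound $|Q_f(y,G)|\le\|f''\|_\infty\|G\|_2^2$ give \eqref{Ito} for $\varphi\in C_c^\infty$. The general case follows from \eqref{wn}, \eqref{Qb} and \eqref{mom}.
\end{proof}

The last lemma copies an arbitrary pair $(X,c)$ into the past of the field. Part (1) rests on the known formula for the distance between unitary orbits \cite{HN}. Part (2) is a Jordan--Wigner type construction. For $0<t\le T$ and a unit vector $f\in L^2([0,t];\R)$, put
\[
K_f=L^2([0,t];\R)\ominus\R f,\qquad\kappa_f=\ii\Psi(f)e .
\]

\begin{lem}\label{emb}
{\rm(1)} Let $y\in L^2(\sC_t)$ be self-adjoint, $Y\in\sC_{sa}$ and $\varepsilon>0$. There are $f$ and an embedding $\iota:\sC\to\sC(K_f)$ with $\|\iota(Y)-y\|_1\le\cW(Y,y)+\varepsilon$.

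{\rm(2)} Let $\iota:\sC\to\sC(K_f)$ be an embedding and $c=(\alpha,\xi)\in U(\sC)$. Then $c^\iota:=(\iota(\alpha),\iota(\xi)\kappa_f)$ belongs to $U_t$, and for $X\in\sC_{sa}$,
\[
\Phi(s,\iota(X),c^\iota)=\iota(\Phi(s,X,c))\quad(\Phi=D,L),\qquad F(s,\iota(X),c^\iota)=\iota(F(s,X,c))\,\kappa_f .
\]
Moreover, for $0<\tau\le T-t$, the element $\zeta=\tau^{-1/2}\kappa_fe\,(W(t+\tau)-W(t))$ is a self-adjoint unitary which commutes with $\sC(K_f)$ and satisfies $m(Y\zeta)=0$ for all $Y\in\sC(K_f)$.
\end{lem}
\begin{proof}
(1) Let $\{f_i\}$ be an orthonormal basis of $L^2([0,t];\R)$. The conditional expectations of $y$ onto $\sC(\mathrm{span}\{f_1,\dots,f_n\})$ converge to $y$ in $L^2$. By \eqref{lip}, we may therefore assume that $y\in\sC(K_f)$ with $f=f_{n+1}$. Take any embedding $\iota_0:\sC\to\sC(K_f)$.

In a $\mathrm{II}_1$ factor, a self-adjoint element with quantile function $g$ equals $\int_0^1g(s)\,dP_s$ for an increasing family of projections with $m(P_s)=s$. It is thus approximated in $L^1$ by $\sum_{j=1}^Ng_j(P_{j/N}-P_{(j-1)/N})$, where $g_j$ is the mean of $g$ on $[(j-1)/N,j/N]$. Any two partitions of the identity into $N$ projections of equal trace are unitarily conjugate. Apply this to $y$ and $\iota_0(Y)$, and compose $\iota_0$ with the resulting inner automorphism.

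(2) By \eqref{car}, $\kappa_f$ is a self-adjoint unitary commuting with $\sC(K_f)$. On its two eigenspaces, $c^\iota$ is given by $(\iota(\alpha),\pm\iota(\xi))$, so $c^\iota\in U(\sC)$ by (A1). Since $\iota(\xi)\kappa_fe=\ii\,\iota(\xi)\Psi(f)$ has entries in $\sC_t$, we get $c^\iota\in U_t$. We have $g(c^\iota)=\iota(g(c))$ for even $g$, and $g(c^\iota)=\iota(g(c))\kappa_f$ for odd $g$. This gives the formulas for $D,L,F$. The assertions on $\zeta=\ii\tau^{-1/2}\Psi(f)(W(t+\tau)-W(t))$ follow from \eqref{car}.
\end{proof}

In the same way, a character $(\alpha^\circ,\xi^\circ)\in U(\mathbb C)$ gives a constant admissible control $c^\circ=(\alpha^\circ,\xi^\circ e)$.

\section{The Duality Theorem}\label{Dual}
\indent\indent
By \eqref{Ito}, for every admissible $c$ and every $\varphi\in\cT$,
\begin{equation}\label{gap}
\cJ(c)=m(\varphi(t_0,x_0))+\int_{t_0}^T\cE\varphi(t,x(t),c(t))\,dt+m\big(h(x(T))-\varphi(T,x(T))\big).
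\end{equation}
This gives the inequality $\ge$ in \eqref{dual}. For the converse we must construct controls.

Let $\cK$ be the set of real $\varphi\in C^2([t_0,T]\times\R)$ whose second derivatives are locally Lipschitz and whose partial derivatives of orders $0$ to $3$ are bounded a.e.\ in modulus by $\psi(a)$. It is a convex symmetric subset of $\cT$, and it is compact in $C^2_{\rm loc}$. For a finitely supported positive measure $\lambda$ on $Z$, and a positive measure $\nu$ on $\R$ with $\nu(\psi)<\infty$, put
\[
R(\varphi;\lambda,\nu)=\lambda(\cA\varphi)+m(\varphi(t_0,x_0))-\nu(\varphi(T,\cdot)),\qquad r(\lambda,\nu)=\max_{\varphi\in\cK}R(\varphi;\lambda,\nu).
\]
Since $R$ is linear in $\varphi$, we have $|R|\le r$ on $\cK$. We abbreviate by $mf$ and $mL$ the functions $m(f(X))$ and $m(L(t,X,c))$ on $Z$. By Lemma \ref{coef}, \eqref{Qb} and H\"older's inequality,
\begin{equation}\label{lyap}
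|\cA\psi|+|mL|\le\cC\,m\psi\qquad\text{on }Z.
\end{equation}

\subsection{The realization of approximate occupation measures}
\indent\indent
The operators in the support of $\lambda$ are not adapted, and no relation between them is assumed. The next theorem shows that smallness of $r(\lambda,\nu)$ is nevertheless enough to build a trajectory.

\begin{thm}\label{real}
Suppose that $r(\lambda_n,\nu_n)\to0$. Then $\nu_n(\R)\to1$ and $\nu_n(\psi)$ is bounded. Put $\bar\nu_n=\nu_n/\nu_n(\R)$. For every $\varepsilon>0$ and all large $n$, there is a piecewise constant admissible control $c$ whose state satisfies
\begin{equation}\label{aim}
\Big|\int_{t_0}^Tm(L(t,x(t),c(t)))\,dt-\lambda_n(mL)\Big|+\cW(x(T),\bar\nu_n)\le\varepsilon .
\end{equation}
\end{thm}
\begin{proof}
The proof has five steps. It uses a space scale $\delta\in(0,1)$, a time scale $\theta$ and a mesh $\tau$. The symbol $o(1)$ refers to $n\to\infty$ with these fixed. We call a quantity \emph{negligible} if, for fixed $\delta$, the iterated limit $\limsup_{\theta\to0}\limsup_{\tau\to0}\limsup_{n\to\infty}$ of its modulus is zero.

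\textbf{Step 1.} We establish moment bounds. By \eqref{lyap}, there is $A>0$ with $\cA(e^{-At}\psi)\le0$. Testing with $\varphi=1$ and $\varphi=e^{-At}\psi$ gives $\nu_n(\R)\to1$ and $\nu_n(\psi)\le\cC+o(1)$.

For a smooth function $k(t)\ge0$, take $\varphi=e^{-At}\psi(a)\int_t^Tk$. Then $\varphi(T,\cdot)=0$ and $\cA\varphi\le-e^{-AT}k\,m\psi$. Hence
\begin{equation}\label{occ}
\limsup_{n\to\infty}\lambda_n(k\,m\psi)\le\cC\int_{t_0}^Tk(t)\,dt,
\end{equation}
with $\cC$ independent of $k$. By domination, \eqref{occ} also holds for indicators of intervals.

\textbf{Step 2.} We average $\lambda_n$ in time. Let $\theta<(T-t_0)/4$, and let $\eta$ be a smooth probability density supported in $(-\theta,\theta)$. Choose a grid $s_j=t_0+\theta+j\tau$, $0\le j\le N$, with $s_N=T-\theta$. Put
\[
\eta_j(t)=\eta(t-s_j),\qquad\vartheta_j(t)=\int_t^\infty\eta_j(s)\,ds .
\]
Then $\vartheta_j(t_0)=1$, $\vartheta_j(T)=0$, and
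\begin{equation}\label{cut}
|\vartheta_{j+1}-\vartheta_j-\tau\eta_j|\le\cC_\theta\tau^2,\qquad0\le\vartheta_0\le\chi_{[t_0,t_0+2\theta]},\qquad0\le1-\vartheta_N\le\chi_{[T-2\theta,T]}
\end{equation}
on $[t_0,T]$. Testing with $\varphi=\vartheta_j$ gives $\lambda_n(\eta_j)\to1$.

Let $\rho$ be a smooth even probability density supported in $[-\delta,\delta]$. The measure $\eta_j\lambda_n/\lambda_n(\eta_j)$ is a finite convex combination of points $(t,X,c)$. Form the direct sum of copies of $\sC$ with these weights, and let $(X_j,c_j)$ be the direct sum of the pairs $(X,c)$. Tensor this algebra with $L^\infty(\R,\rho\,da)$, let $z_j$ be the coordinate function of the second factor, and embed the result in $\sC$. We obtain $X_j,z_j\in\sC_{sa}$ and $c_j\in U(\sC)$.

For fixed $s$, the quantities $m(f(X))$, $\cA f(s,X,c)$ and $m(L(s,X,c))$ are affine under weighted direct sums. Their values at $(X_j,c_j)$ are therefore their means under $\eta_j\lambda_n/\lambda_n(\eta_j)$. In particular, by \eqref{occ},
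\begin{equation}\label{Xq}
\max_j\|X_j\|_q\le\cC\qquad\text{for large }n.
\end{equation}
Write $D_j,F_j,L_j$ for the coefficients at $(s_j,X_j,c_j)$. By Lemma \ref{coef}(2) and \eqref{occ},
\[
|m(L_j)-\lambda_n(\eta_j\,mL)|\le\omega(\theta)+o(1).
\]
By \eqref{cut}, $\tau\sum_{j<N}\eta_j$ differs from $\vartheta_N-\vartheta_0$ by at most $\cC_\theta\tau$. Using \eqref{cut}, \eqref{lyap} and \eqref{occ}, we conclude that
\begin{equation}\label{run}
\tau\sum_{j<N}m(L_j)-\lambda_n(mL)\quad\text{is negligible.}
\end{equation}

\textbf{Step 3.} We compare consecutive laws. Put $X_j^\pm=X_j+\tau D_j\pm\sqrt\tau F_j$, and let $\mu_j$ be the average of the laws of $X_j^++z_j$ and $X_j^-+z_j$. We claim that
\begin{equation}\label{key}
\begin{gathered}
\sum_{j<N}\cW(X_{j+1}+z_{j+1},\mu_j)\quad\text{is negligible},\\
\cW(X_0+z_0,x_0)+\cW(X_N+z_N,\bar\nu_n)\le2\delta+\text{a negligible quantity}.
\end{gathered}
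\end{equation}

Let $\mathcal G$ be the set of functions $f=g*\rho$ with $\mathrm{Lip}(g)\le1$ and $f(0)=0$. They satisfy $|f'|\le1$ and $|f''|+|f'''|\le\cC_\delta$. Hence $|\cA f|\le\cC_\delta\,m\psi$, and $f$ and $\vartheta_jf$ belong to $\cC_{\delta,\theta}\cK$. All estimates in this step are uniform in $f\in\mathcal G$. Testing with $\vartheta_jf$ and with $f$ gives
\begin{equation}\label{weak}
\begin{aligned}
m(f(X_j))&=m(f(x_0))+\lambda_n(\vartheta_j\cA f)+o(1),\\
\bar\nu_n(f)&=m(f(x_0))+\lambda_n(\cA f)+o(1).
\end{aligned}
\end{equation}
The form $Q_f(X,\cdot)$ has norm at most $\|f''\|_\infty$ on $L^2$. So Lemma \ref{coef}(2) yields
\[
|\cA f(t,X,c)-\cA f(s,X,c)|\le\omega_\delta(|t-s|)\,m(\psi(X)).
\]
Subtract consecutive identities in \eqref{weak}, and use this estimate with \eqref{occ} and \eqref{cut}. We get
\begin{equation}\label{one}
\big|m(f(X_{j+1}))-m(f(X_j))-\tau\cA f(s_j,X_j,c_j)\big|\le\tau\omega_\delta(\theta)+\cC_{\delta,\theta}\tau^2+o(1).
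\end{equation}

Next apply Lemma \ref{taylor}(1) with $G=\tau D_j\pm\sqrt\tau F_j$. The terms $\pm\sqrt\tau\,m(f'(X_j)F_j)$ cancel when the two signs are averaged. Moreover,
\[
Q_f(X_j+sG,G)=\tau\,Q_f\big(X_j+sG,\,F_j\pm\sqrt\tau D_j\big).
\]
The elements $X_j,D_j,F_j$ are bounded in $L^4$ by \eqref{Xq} and Lemma \ref{coef}(1). Thus Lemma \ref{taylor}(2) gives
\begin{equation}\label{other}
\Big|\frac12\sum_\pm m(f(X_j^\pm))-m(f(X_j))-\tau\cA f(s_j,X_j,c_j)\Big|\le\tau\omega_\delta(\tau).
\end{equation}

Adding $z_j$ to $X_j$ or to $X_j^\pm$ convolves its law with $\rho$. For probability measures,
\[
\cW(\mu*\rho,\mu'*\rho)=\sup_{f\in\mathcal G}|\mu(f)-\mu'(f)|,\qquad\cW(\mu*\rho,\mu)\le\delta .
\]
Since $N\tau\le T$, the first line of \eqref{key} follows from \eqref{one} and \eqref{other}. By \eqref{weak}, \eqref{cut} and \eqref{occ}, both $|m(f(X_0))-m(f(x_0))|$ and $|m(f(X_N))-\bar\nu_n(f)|$ are at most $\cC_\delta\theta+o(1)$. This gives the second line.

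Given $\delta$, we now choose $\theta$ small, then $\tau$ small, and then any sufficiently large $n$. We do so in such a way that \eqref{Xq} holds, the negligible quantities in \eqref{run} and \eqref{key} have modulus at most $\delta$, and $\theta+\tau+\omega(\tau)\le\delta$, with $\omega$ as in Lemma \ref{coef}(2). The constants $\cC$ below do not depend on $\delta,\theta,\tau,n$.

\textbf{Step 4.} We construct the control. Put $y_0=x_0$. Suppose that a self-adjoint $y_j\in L^2(\sC_{s_j})$ has been defined. As $s_j>0$, Lemma \ref{emb}(1) at time $s_j$ gives $f_j$ and $\iota_j$ with
\begin{equation}\label{fit}
\|\iota_j(X_j+z_j)-y_j\|_1\le\cW(X_j+z_j,y_j)+\tau^2 .
\end{equation}
Write $\widehat X_j=\iota_j(X_j)$ and $\widehat z_j=\iota_j(z_j)$. If $j<N$, set $c(t)=c_j^{\iota_j}$ on $[s_j,s_{j+1})$, and define $y_{j+1}=\widehat X_j+\widehat z_j+I_j$, where
\[
I_j=\tau D(s_j,\widehat X_j,c(s_j))+F(s_j,\widehat X_j,c(s_j))\,e\,\big(W(s_{j+1})-W(s_j)\big).
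\]
By Lemma \ref{emb}(2),
\[
y_{j+1}=\iota_j(X_j+z_j+\tau D_j)+\sqrt\tau\,\iota_j(F_j)\,\zeta_j,
\]
where $\zeta_j$ is a self-adjoint unitary which commutes with the range of $\iota_j$ and is orthogonal to it. Hence $y_{j+1}$ is a self-adjoint element of $\sC_{s_{j+1}}$ whose law is exactly $\mu_j$.

Set $c(t)=c^\circ$ outside $[s_0,s_N)$. By Lemma \ref{emb}(2), this control is admissible. Let $x$ be its state.

\textbf{Step 5.} We show that $x$ follows the $\widehat X_j$. Put $E_j=\sum_{i\le j}(\widehat X_i+\widehat z_i-y_i)$, so that
\begin{equation}\label{euler}
\widehat X_j+\widehat z_j=x_0+E_j+\sum_{i<j}I_i .
\end{equation}
By \eqref{key} and \eqref{fit}, $\|E_j\|_1\le\cC\delta$. On the other hand, every term of \eqref{euler} other than $E_j$ is bounded in $L^4$; for the sum this follows from \eqref{BG}, \eqref{Xq} and Lemma \ref{coef}(1). Thus $\|E_j\|_4\le\cC$, and
\[
\|E_j\|_2\le\|E_j\|_1^{1/3}\|E_j\|_4^{2/3}\le\cC\delta^{1/3}.
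\]
Subtract \eqref{euler} from the integral form of \eqref{sys}. We have $\|\widehat z_j\|\le\delta$ and $\|x(s_0)-x_0\|_2^2\le\cC\theta$. By \eqref{BG}, \eqref{mom} and Lemma \ref{coef},
\[
\|x(s_j)-\widehat X_j\|_2^2\le\cC\big(\delta^{2/3}+\theta+\tau+\omega(\tau)\big)+\cC\tau\sum_{i<j}\|x(s_i)-\widehat X_i\|_2^2 .
\]
The discrete Gronwall inequality and \eqref{mom} give $\|x(t)-\widehat X_j\|_2\le\cC\delta^{1/3}$ for $t\in[s_j,s_{j+1}]$, and $\|x(T)-\widehat X_N\|_2\le\cC\delta^{1/3}$.

Together with \eqref{lip} and \eqref{key}, this yields $\cW(x(T),\bar\nu_n)\le\cC\delta^{1/3}$. By Lemma \ref{emb}(2), $m(L(s_j,\widehat X_j,c(s_j)))=m(L_j)$. The elements $x(t)$ and $\widehat X_j$ are bounded in $L^q$. So, by Lemma \ref{coef}(2) and (3), the running cost differs from $\tau\sum_{j<N}m(L_j)$ by at most $\omega(\delta)$. In view of \eqref{run}, the estimate \eqref{aim} holds if $\delta$ is small.
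\end{proof}

\subsection{The proof of the duality and of the maximum principle}
\indent\indent
We use the following form of Fan's minimax theorem \cite{Fan}. Let $\Phi$ be a real function on the product of a compact convex set $\mathcal X$ and a convex set $\mathcal Y$. If $\Phi$ is affine in each variable and continuous in the first, then $\inf_{\mathcal Y}\max_{\mathcal X}\Phi=\sup_{\mathcal X}\inf_{\mathcal Y}\Phi$. The function $R(\cdot;\lambda,\nu)$ is continuous on every multiple of $\cK$. Indeed, the support of $\lambda$ involves finitely many bounded operators, and dominated convergence applies to the other two terms.

\begin{proof}[\textbf{The proof of Theorem \ref{main}}]
(1) Let $S$ be the supremum in \eqref{dual}. By \eqref{lyap}, $\varphi_*=-Ae^{A(T-t)}\psi$ is a subsolution for large $A$, and it belongs to $n_0\cK$ for some $n_0$. With \eqref{gap}, this gives $-\infty<S\le V(x_0)<\infty$.

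Let $(\lambda,\nu)$ range over pairs of finitely supported positive measures, and put $I(\lambda,\nu)=\lambda(mL)+\nu(h)$. Then
\begin{equation}\label{lag}
I(\lambda,\nu)+R(\varphi;\lambda,\nu)=m(\varphi(t_0,x_0))+\lambda(\cE\varphi)+\nu(h-\varphi(T,\cdot)).
\end{equation}
The infimum of \eqref{lag} over $(\lambda,\nu)$ is $m(\varphi(t_0,x_0))$ if $\varphi$ is a subsolution, and $-\infty$ otherwise. The minimax theorem on $n\cK$ therefore provides $(\lambda_n,\nu_n)$ with
\begin{equation}\label{pen}
I(\lambda_n,\nu_n)+n\,r(\lambda_n,\nu_n)\le S+1/n .
\end{equation}
Taking $\varphi=\varphi_*$ in \eqref{lag} gives $I(\lambda_n,\nu_n)+n_0\,r(\lambda_n,\nu_n)\ge-\cC$. Hence $r(\lambda_n,\nu_n)\to0$.

By Theorem \ref{real}, along a subsequence there are admissible controls $c^n$, with states $x^n$, for which the left side of \eqref{aim} tends to zero. The laws of $x^n(T)$ and the measures $\nu_n$ have bounded $q$-th moments. For every $\varepsilon>0$, the function $h$ is within $\varepsilon\psi$ of a Lipschitz function. It follows that $m(h(x^n(T)))-\nu_n(h)\to0$. Thus $\cJ(c^n)-I(\lambda_n,\nu_n)\to0$, and \eqref{pen} gives $V(x_0)\le S$.

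The right side of \eqref{dual} is a supremum of linear functionals of the law of $x_0$. This proves the last assertion of (1).

(2) The condition is necessary by \eqref{Ito} and the uniform moment bounds \eqref{mom}. Conversely, suppose that it holds. Then $\inf_\lambda R(\varphi;\lambda,\nu)\le0$ for every $\varphi\in\cK$. By the minimax theorem there are $\lambda_n$ with $r(\lambda_n,\nu)\to0$. Apply Theorem \ref{real} with $\nu_n=\nu$.
\end{proof}

\begin{proof}[\textbf{The proof of Theorem \ref{MP}}]
By (C), $\overline H^\varphi$ is a supremum of continuous functions of $t$, so it is measurable. For a subsolution,
\[
H^\varphi(t,\bar x(t),\bar c(t))\le\overline H^\varphi(t)\le m(\varphi_t(t,\bar x(t))),\qquad\varphi(T,\cdot)\le h .
\]
Thus each $\Delta_i\ge0$. By \eqref{gap}, $\Delta_1+\Delta_2+\Delta_3=\cJ(\bar c)-m(\varphi(t_0,x_0))$. Take the infimum over $\varphi$ and use \eqref{dual}.
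\end{proof}

\section{The Comparison with Classical Control}\label{Comp}
\subsection{The dichotomy}
\indent\indent
We show that one violation of the operator inequality by $v$ keeps all subsolutions a fixed distance below $v$.

\begin{proof}[\textbf{The proof of Theorem \ref{dich}}]
Let $\varphi$ be any subsolution, and put $w=v-\varphi$.

\textbf{Step 1.} We prove that $w\ge0$. By \eqref{HJB}, at each $(t,a)$ with $t<T$ there is $\gamma\in U(\mathbb C)$ with $\cA w(t,a,\gamma)\le0$. For scalar arguments, $\cA g=g_t+Dg'+\frac12F^2g''$. Hence the following holds.

\smallskip\noindent$(*)$ If $t<T$ and $\cA g(t,a,\gamma)>0$ for all $\gamma\in U(\mathbb C)$, then $(t,a)$ is not a local minimum of $w-g$ on $[t,T]\times\R$.

\smallskip
Take $g=-\varepsilon e^{-At}(1+a^{2n})$, with $n$ large and then $A$ large. The function $w-g$ attains its minimum on $[t_0,T]\times\R$. By $(*)$ it does so at $t=T$, where it is positive. Letting $\varepsilon\to0$ gives $w\ge0$. By Theorem \ref{main}, $V(x_0)\le m(v(t_0,x_0))$.

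If $\cE v\ge0$ for $t<T$, apply \eqref{Ito} to $v$ on $[t_0,T']$ and let $T'\to T$. This gives $\cJ(c)\ge m(v(t_0,x_0))$ for every admissible $c$, and proves the first assertion.

\textbf{Step 2.} Suppose now that $\cE v(t_1,X,c)=-2\varepsilon_0<0$ at some point of $Z$ with $t_1<T$. By (C), after changing $\varepsilon_0$, we may assume that $t_1>t_0$ and that $X=\sum_ia_iP_i$ has finite spectrum. Take any $f$ and $\iota$ as in Lemma \ref{emb}(2) at time $t_1$. Multiplying $G$ by a self-adjoint unitary which commutes with $X$ and $G$ does not change $\pi_{X,G}$. So $\cE v(t_1,\iota(X),c^\iota)=-2\varepsilon_0$.

Let $X'=\sum_ia_i'P_i$ with $|a_i'-a_i|\le r$. Let $x$ be the state which starts from $\iota(X')$ at time $t_1$ under the constant control $c^\iota$. By (C) and \eqref{mom}, there are $r>0$ and $\tau\in(0,T-t_1)$ such that, for all these $X'$,
\[
\cE v(t,x(t),c^\iota)\le-\varepsilon_0,\qquad t\in[t_1,t_1+\tau].
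\]
The numbers $r,\tau$ do not depend on $\varphi$. Since $\cA w=\cE v-\cE\varphi\le\cE v$ and $w\ge0$, formula \eqref{Ito} gives
\[
\sum_im(P_i)\,w(t_1,a_i')\ge\varepsilon_0\tau .
\]
Choose each $a_i'$ to minimize $w(t_1,\cdot)$ on $[a_i-r,a_i+r]$. It follows that, for at least one $i$,
\begin{equation}\label{low}
w(t_1,\cdot)\ge\varepsilon_0\tau\qquad\text{on }[a_i-r,a_i+r].
\end{equation}

\textbf{Step 3.} We carry \eqref{low} back to time $t_0$ by a standard barrier. Let $|a_0|\le M$, and let $l$ be the affine function with $l(t_0)=a_0$ and $l(t_1)=a_i$. On the tube $t_0\le t\le t_1$, $|a-l(t)|\le r$, put
\[
\varrho=1-\frac{(a-l(t))^2}{r^2},\qquad g=\varepsilon_0\tau\,e^{A(t-t_1)}\varrho^3 .
\]
The set $U(\mathbb C)$ is compact, so $F^2$ has a positive lower bound on the tube. Since $(\varrho')^2=4(1-\varrho)/r^2$,
\[
\cA g=\varepsilon_0\tau e^{A(t-t_1)}\varrho\big\{A\varrho^2+3\varrho\,\cA\varrho+3F^2(\varrho')^2\big\}\ge\varepsilon_0\tau e^{A(t-t_1)}\varrho\big\{A\varrho^2-C_1\varrho+C_2\big\}.
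\]
Here $C_1,C_2>0$ can be chosen independently of $i$, of $a_0\in[-M,M]$ and of $\varphi$. Fix $A>C_1^2/(4C_2)$. Then $\cA g>0$ wherever $\varrho>0$.

By $(*)$, the minimum of $w-g$ on the tube is attained where $\varrho=0$ or $t=t_1$. There it is nonnegative, by Step 1 and \eqref{low}. Hence $w(t_0,\cdot)\ge\varepsilon_0\tau e^{-AT}$ on $[-M,M]$, for every subsolution $\varphi$. Theorem \ref{main} now gives
\[
V(x_0)\le m(v(t_0,x_0))-\varepsilon_0\tau e^{-AT}\,m\big(\chi_{[-M,M]}(x_0)\big),
\]
and the last factor is positive for large $M$.
\end{proof}

\subsection{The case of unitary couplings}
\indent\indent
For \eqref{unit}, $\mathfrak U$ is the unital free product of $C(\Gamma)$ and $\mathbb C^2$. Thus $\xi$ is an arbitrary self-adjoint unitary, and $F=\frac12\{\sigma(t,X)\xi+\xi\sigma(t,X)^*\}$.

\begin{proof}[\textbf{The proof of Theorem \ref{two}}]
(1) Let $\Theta(a,b)$ be the left side of \eqref{2pt}, and suppress $t$. From the form of $F$,
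\[
d\pi_{X,F}=\tfrac14\big|\sigma(a)+\overline{\sigma(b)}\big|^2\,d\pi_{X,\xi}.
\]
Since $\xi^2=I$, both marginals of $\pi_{X,\xi}$ equal the law of $X$. Also, $m(\varphi'(X)\alpha+k(\alpha))$ is the integral of $\gamma\varphi'(a)+k(\gamma)$ against the probability measure $A\times B\mapsto m(\chi_A(X)\chi_B(\alpha))$ on $\R\times\Gamma$. Hence
\begin{equation}\label{avg}
\cE\varphi(t,X,c)\ge\frac12\int\Theta\,d\pi_{X,\xi},
\end{equation}
and \eqref{2pt} is sufficient. For necessity, work in a unital copy of $M_2(\mathbb C)$ in $\sC$ and take
\[
X=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad\alpha=\begin{pmatrix}\gamma_a&0\\0&\gamma_b\end{pmatrix},\qquad\xi=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
where $\gamma_a,\gamma_b$ attain the minimum in $N\varphi$ at $a$ and $b$. Then $\cE\varphi(t,X,c)=\frac12\Theta(a,b)$.

(2) For scalar arguments $F=\pm1$, so Theorem \ref{dich} applies, and \eqref{HJB} reads $Nv=-\frac12v''$. By part (1), the two optimal costs agree if and only if
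\[
\frac1{b-a}\int_a^bv''(t,s)\,ds\ge\frac{v''(t,a)+v''(t,b)}2,\qquad a<b,\quad t_0\le t<T .
\]
A concave function satisfies this inequality. A continuous function which is not concave lies strictly below its chord in the interior of some interval, and violates the inequality there. Finally, a concave function on $\R$ which is bounded below is constant.
\end{proof}

Suppose that $\bar c$ is optimal and that $\varphi$ attains the supremum in \eqref{dual}. By \eqref{gap} and \eqref{avg}, for a.e.\ $t$ the measure $\pi_{\bar x(t),\bar\xi(t)}$ is carried by the set where \eqref{2pt} is an equality. It is therefore an optimal transport plan from the law of $\bar x(t)$ to itself for the cost $|\sigma(t,a)+\overline{\sigma(t,b)}|^2\varphi^\sharp(t;a,b)$. A coupling which commutes with the state gives the diagonal plan.

\begin{cor}\label{kh}
For $2<p<\infty$, let $M_p$ be the supremum of $\|\int_0^1u\,dW\|_p$ over adapted unitary processes with $u^*=\Upsilon(u)$. Let $G_p$ be the $L^p$-norm of a standard real Gaussian variable. Then $M_p=G_p$ for $p\ge3$, and $M_p>G_p$ for $2<p<3$.
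\end{cor}
\begin{proof}
In \eqref{unit}, take $[t_0,T]=[0,1]$, $x_0=0$, $\sigma=1$, $\Gamma=\{0\}$, $\beta=\ell=k=0$ and $h(a)=-|a|^p$. Then $dx=u\,dW$, and $v(t,a)=-\mathbb E|a+B(1-t)|^p$ is a smooth solution of \eqref{HJB}. We have $-v''(t,a)=p(p-1)\mathbb E|a+B(1-t)|^{p-2}$. This is convex in $a$ for every $t<1$ if and only if $|a|^{p-2}$ is convex, that is, $p\ge3$. Apply Theorems \ref{dich} and \ref{two}(2).
\end{proof}

The upper bound for $p\ge3$ is close to known results. Gaussian constants for even $p$ appear in Buchholz's operator Khintchine inequality \cite{Buch}, and the same convexity underlies the mean value trace inequality of \cite{MJCFT}. The failure of the Gaussian bound for $2<p<3$ uses the construction of Section \ref{Dual}.

\begin{exa}\label{quartic}
Let $t_0>0$ and $s=T-t_0$. Consider $dx=u\,dW$ with unitary $u$, $L=0$ and $h(a)=a^4$. For $\varphi=(a^2+T-t)^2$, the left side of \eqref{2pt} equals $2(a+b)^2$, and \eqref{avg} is an equality. By \eqref{gap},
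\[
\cJ(c)=m\big((x_0^2+s)^2\big)+\int_{t_0}^T\|x(t)\xi(t)+\xi(t)x(t)\|_2^2\,dt .
\]
If $x_0$ is odd, the integral vanishes for $u=I$. The optimal controls are then exactly those for which $\xi(t)$ anticommutes with $x(t)$ for a.e.\ $t$. For the law $\frac12(\delta_1+\delta_{-1})$ we get $V=(1+s)^2$, while the classical optimal cost is $1+6s+3s^2$.

For $x_0=\pm I$, formula \eqref{Ito} shows that the first three moments of $x(T)-x_0$ are $0,s,0$. Its fourth moment is at least $s^2$, with equality for $u=I$. Hence $V(\pm I)=1+6s+s^2>(1+s)^2$. So $V$ is not affine in the law, and no single subsolution serves all initial states.

Finally, consider the uncontrolled equation $dx=dW$, and let $x_0$ be a self-adjoint unitary of trace zero. The cost is $(1+s)^2$ if $x_0$ is odd, and $1+6s+s^2$ if $x_0$ is even. It is not a function of the law of $x_0$, so no formula like \eqref{dual} holds for this equation.
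\end{exa}

\begin{exa}
The infimum $V(x_0)$ need not be attained, which is why Theorem \ref{MP} gives the optimality gap of an arbitrary control. Let $t_0>0$, and let $x_0$ have the uniform law on $[0,1]$. Take a unitary coupling, $D=F=0$, $h=0$ and
\[
L=-\mathrm{Re}\big(\exp(-2\pi\ii t)\,\xi Y\xi Y\big),\qquad Y=\exp(2\pi\ii X).
\]
Clearly $V(x_0)\ge t_0-T$. The $2\times2$ matrices above show that every subsolution satisfies $\varphi_t(t,a)+\varphi_t(t,b)\ge2\cos2\pi(a+b-t)$. Take $b=t-a$ modulo $1$, and integrate over $a\in[0,1]$ and over $t$. By \eqref{dual}, $V(x_0)=t_0-T$.

An optimal control would satisfy $Y\xi(t)Y=\exp(2\pi\ii t)\,\xi(t)$ for a.e.\ $t$, with $Y=\exp(2\pi\ii x_0)$. The unitary operator $G\mapsto YGY$ on the separable space $L^2(\sC)$ would then have uncountably many eigenvalues, which is impossible.
\end{exa}

\begin{thebibliography}{99}\small
\bibitem{BSW1} C. Barnett, R. F. Streater and I. F. Wilde, The It\^o--Clifford integral, J. Funct. Anal. 48 (1982), 172--212.
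\bibitem{BSW2} C. Barnett, R. F. Streater and I. F. Wilde, The It\^o--Clifford integral II: Stochastic differential equations, J. London Math. Soc. 27 (1983), 373--384.
\bibitem{BLS} C. Bertucci, P.-L. Lions and P. E. Souganidis, Optimal control of the Dyson equation, arXiv:2610.06460.
\bibitem{Buch} A. Buchholz, Operator Khintchine inequality in non-commutative probability, Math. Ann. 319 (2001), 1--16.
\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.
\bibitem{FV} W. H. Fleming and D. Vermes, Convex duality approach to the optimal control of diffusions, SIAM J. Control Optim. 27 (1989), 1136--1155.
\bibitem{GJNP} W. Gangbo, D. Jekel, K. Nam and A. Z. Palmer, Viscosity solutions in non-commutative variables, arXiv:2502.17329.
\bibitem{GBS} J. Gough, V. P. Belavkin and O. G. Smolyanov, Hamilton--Jacobi--Bellman equations for quantum filtering and control, arXiv:quant-ph/0502155.
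\bibitem{HN} F. Hiai and Y. Nakamura, Distance between unitary orbits in von Neumann algebras, Pacific J. Math. 138 (1989), 259--294.
\bibitem{HT} J. S. Hopper and O. Tse, Optimal control of the Liouville--von Neumann equation in tracial von Neumann algebras via relaxation, arXiv:2612.04792.
\bibitem{James} M. R. James, A quantum Langevin formulation of risk-sensitive optimal control, arXiv:quant-ph/0412091.
\bibitem{JKN} D. A. Jekel, T. A. Kemp and E. A. Nikitopoulos, A martingale approach to noncommutative stochastic calculus, J. Funct. Anal. 290 (2026), 111200.
\bibitem{Krylov} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields 117 (2000), 1--16.
\bibitem{LZ} Q. L\"u and X. Zhang, General Pontryagin-Type Stochastic Maximum Principle and Backward Stochastic Evolution Equations in Infinite Dimensions, Springer, 2014.
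\bibitem{MJCFT} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, Ann. Probab. 42 (2014), 906--945.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, SIAM J. Control Optim. 28 (1990), 966--979.
\bibitem{PX} G. Pisier and Q. Xu, Non-commutative martingale inequalities, Comm. Math. Phys. 189 (1997), 667--698.
\bibitem{SW} G. Schl\"uchtermann and M. Wibmer, Pontryagin maximum principle in free probability theory, arXiv:2606.21778.
\bibitem{Segal} I. E. Segal, Tensor algebras over Hilbert spaces II, Ann. of Math. 63 (1956), 160--175.
\bibitem{Tak} M. Takesaki, Theory of Operator Algebras III, Springer, 2003.
\bibitem{Vinter} R. Vinter, Convex duality and nonlinear optimal control, SIAM J. Control Optim. 31 (1993), 518--538.
\bibitem{VL} R. B. Vinter and R. M. Lewis, A necessary and sufficient condition for optimality of dynamic programming type, making no a priori assumptions on the controls, SIAM J. Control Optim. 16 (1978), 571--583.
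\bibitem{WW1} P. Wang and S. Wang, Optimal control of quantum system in fermion fields: Pontryagin-type maximum principle (I), arXiv:2406.08153.
\bibitem{WW2} P. Wang and S. Wang, Optimal control of quantum stochastic systems in fermion fields: The Pontryagin-type maximum principle (II), arXiv:2409.01684.
\bibitem{WWZ} P. Wang, S. Wang and S. Zhao, Quantum stochastic linear quadratic control theory: Closed-loop solvability, arXiv:2502.19666.
\end{thebibliography}

\end{document}
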